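# Resonances bound the conservatism of the N-step invariance test for single-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The N-step condition for control invariance can be tested by a linear program, which may certify a smaller multiple of the initial polytope than the condition allows. This paper bounds the loss in the limit of long horizons, for stabilizable systems of order $n$ with one symmetrically bounded input, no state constraints and arbitrary complex poles. For every initial polytope the loss is $O(\sqrt R\,\ln^2 n)$, where $R\le n$ counts the distinguishable unstable resonances, however many poles each one contains. The general bound is $\sqrt n$. For independent random pole pairs, uniform in a disc of radius greater than one, the loss for the worst polytope is $n^{1/4}$ up to logarithmic factors, with high probability. Examples show that the factor $\sqrt R$ cannot be improved and that the bound fails with two inputs.

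## 1 Introduction

Control invariant sets describe the states from which constraints can be respected forever [3, 5]. Their explicit computation scales badly, and even verifying the invariance of a polytope given by inequalities is coNP-complete [18]. This motivates implicit descriptions [1] and convex sufficient conditions. Fiacchini and Alamir [8] start from a polytope $\Omega$, called the *seed* here, and look for a multiple $\alpha\Omega$ whose states can all be steered back to $\alpha\Omega$ in $N$ steps. They test this property by a linear program (LP). In their experiments, with at most twelve states, the LP value almost always agrees with the exact one.

The published guarantees for such tests are much weaker. The LP restricts the inputs to be linear in the initial state, as do the containment encodings of [16]. Affine policies can lose the square root of the dimension [4], and the guarantee of [15] for zonotope containment is of the order of the square root of the number of generators of the inner set. Sampling algorithms for zonotope containment are studied in [7]. In the present setting the loss is a projection constant, so the Kadec–Snobar theorem [12] bounds it by $\sqrt n$. None of these results uses the dynamics. Sharper estimates of projection constants are available for spaces of trigonometric and Dirichlet polynomials, where one can average over a group, see [6]. The space of modes of a general system has no such symmetry.

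We ask which feature of the poles makes the LP conservative. For one bounded input, no state constraints and long horizons, Theorem 2 bounds the loss by $O(\sqrt R\ln^2 n)$, where $R$ counts clusters of unstable poles with similar growth rate and frequency. The loss is therefore polylogarithmic when the unstable poles stay away from the unit circle, when they are real of either sign, or when they come from sampling a plant whose unstable poles lie in a fixed sector. Theorem 3 shows that for uniformly random poles the worst loss has the intermediate order $n^{1/4}$, up to logarithms.

The proofs build on two known devices. One is to mix weighted least-squares solutions by a minimax argument, as is done for projection constants [14] and for oblivious routing [10]. The other is to bound singular values through a displacement equation [2], which was applied to time and band limiting in [13]. Here the displacement equation comes from the group delay of an all-pass filter. The resulting estimate is then put in a form that survives every choice of the weights.

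**Notations.** The unit box of $\mathbb R^n$ is $\mathcal B^n$, and $\|\cdot\|_Z$ is the norm with unit ball $Z$. Sequences are indexed from $0$ and are identified with their generating functions $f(z)=\sum_k f_kz^k$. The norms $\|f\|_1,\|f\|_2,\|f\|_\infty$ are those of the sequence, and $f_{<t}$, $f_{\ge t}$ are its truncations. The Frobenius norm is $\|\cdot\|_F$. Constants $C$, and those implied by $O(\cdot)$, are absolute unless stated otherwise.

## 2 Problem formulation and preliminary results

Consider the system
$$x^+=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in U=\mathcal B^m,\quad n\ge2. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable. The matrix $A$ has $\nu\ge1$ eigenvalues of modulus greater than one, counted with multiplicity and called the unstable poles. The seed $\Omega$ is a polytope with the origin in its interior.

Let $Q_N(\Omega)$ be the set of states that admissible inputs $u_0,\dots,u_{N-1}$ can steer to $\Omega$ in exactly $N$ steps. The N-step condition is
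$$\alpha\Omega\subseteq Q_N(\alpha\Omega). \tag{2}$$
It makes the convex hull of $Q_1(\alpha\Omega),\dots,Q_N(\alpha\Omega)$ control invariant. Let $\alpha_N^*$ be the supremum of the $\alpha\ge0$ satisfying (2).

By the Farkas lemma, the LP of [8, Theorem 1] asks for a linear map that preserves $x$ and sends $\alpha\Omega\times\mathbb R^{Nm}$ into the set of state and input sequence pairs that witness (2). Such a map exists exactly when (2) can be achieved by inputs linear in the initial state. Let $\alpha_N$ be the supremum of the $\alpha\geq0$ for which this is possible. The objective is to bound $\alpha_N^*/\alpha_N$ for large $N$.

Let $\pi$ be the spectral projection on the unstable subspace, identified with $\mathbb R^\nu$. Let $(A_u,B_u)$ be the corresponding part of (1), which is controllable. Set $G_k=-A_u^{-k-1}B_u$, list the columns of $G_0,G_1,\dots$ as $g_0,g_1,\dots$, and define
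$$Z=\Big\{\sum_k g_kv_k:\ \|v\|_\infty\le1\Big\},\qquad E=\{(p^Tg_k)_{k\ge0}:\ p\in\mathbb R^\nu\}\subset\ell_1 .$$
The set $Z$ is the closure of the null controllable region of the unstable part [11], and $\dim E=\nu$.

Denote by $\Lambda$ the infimum of the norms of the projections of $\ell_1$ onto $E$. Such projections $P$ correspond to bounded sequences of row vectors $K_k$, through $Pe_k=(K_kg_j)_{j\ge0}$, with
$$\sum_k g_kK_k=I,\qquad \|P\|=\sup_k\|Pe_k\|_1=\sup_k\max_{x\in Z}|K_kx|. \tag{3}$$
Thus $1/\Lambda$ is the supremum of the fractions of $Z$ on which one linear policy can respect the input bounds. The following reduction is proved in the Appendix.

**Lemma 1.** *Under Assumption 1, $\alpha_N$ and $\alpha_N^*$ converge to their suprema $\alpha_\infty$ and $\alpha_\infty^*$, which are positive and finite. The supremum of $\alpha_\infty^*/\alpha_\infty$ over all seeds is $\Lambda$.*

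Lower bounds will come from the standard trace duality.

**Lemma 2.** *(i) Every $T\in\mathbb R^{\nu\times\nu}$ satisfies $\operatorname{tr}T\le\Lambda\sum_k\|Tg_k\|_Z$.*

*(ii) Let $Y$ be an infinite complex matrix with $\|Y\|_*:=\sum_i\sup_k|Y_{ik}|<\infty$ that maps the complex span $E_{\mathbb C}$ into itself. Then $|\operatorname{tr}(Y|_{E_{\mathbb C}})|\le\Lambda\|Y\|_*$.*

*Proof.* By (3), $\operatorname{tr}T=\sum_kK_kTg_k$, which gives (i). For (ii), the operator $YP$ has range in $E_{\mathbb C}$ and agrees with $Y$ there. Its trace is $\sum_{i,k}Y_{ik}P_{ki}$, whose modulus is at most $\|P\|\,\|Y\|_*$. ∎

**Remark 1.** As in the first example of [8], the loss refers to the certified multiple of the seed. The final invariant set contains that multiple and may be much larger.

### 2.1 Resonance number

Let $z_1,\dots,z_\nu$ be the reciprocals of the unstable poles. The *time constant* of a point $a$ of the open unit disc is $\tau(a)=1/(1-|a|)$. Its *level* is the integer $j\ge0$ with $2^j\le\tau(a)<2^{j+1}$. Divide the points of level $j$ into $2^j$ *cells*, by splitting the argument into equal arcs. The width of a cell is comparable to the frequency resolution available within one time constant. A cell is *occupied* if it contains some $z_i$.

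The *resonance number* $R$ is the maximum, over $j\ge0$, of the number of occupied cells with level in $[j,\,j+\log_2n]$. Clearly $1\le R\le\nu$. Any number of poles in one cell count once.

## 3 Width condition for low conservatism

The number of inputs is arbitrary in this section. We say that $E$ has *width at most $w$* if, for every integer $t\ge1$, there are subspaces $E_t^-,E_t^+\subseteq E$ with $\dim E_t^-+\dim E_t^+\ge\nu-w$ and
$$\|f_{\ge t}\|_1\le n^{-2}\|f\|_1\ \text{ on }E_t^-,\qquad \|f_{<t}\|_1\le n^{-2}\|f\|_1\ \text{ on }E_t^+. \tag{4}$$
In words, all but $w$ directions of the state are served almost entirely by the inputs before $t$, or almost entirely by those from $t$ on. For $t=0$ put $E_0^-=\{0\}$ and $E_0^+=E$.

**Theorem 1.** *Under Assumption 1, if $E$ has width at most $w$, then $\Lambda\le3+2\sqrt{(w+9)\ln n}$.*

*Proof.* Take an Auerbach basis $f^1,\dots,f^\nu$ of $E$, that is, a basis of unit vectors whose coordinate functionals have norm one. The probability vector $\rho_k=\nu^{-1}\sum_a|f^a_k|$ satisfies $|f_k|\le n\rho_k\|f\|_1$ for all $f\in E$.

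Fix a finitely supported probability vector $\mu^0$ and put $\mu=(\mu^0+\rho)/2$. Split $[0,1)$ into consecutive intervals $J_k$ of length $\mu_k$. Represent $f\in E$ by the function $F$ equal to $f_k/\mu_k$ on $J_k$, noting that $f_k=0$ whenever $\mu_k=0$. Then
$$\|F\|_{L_1}=\|f\|_1,\qquad \|F\|_{L_\infty}\le2n\|F\|_{L_1}\le 2n\|F\|_{L_2}. \tag{5}$$

Let $F_1,\dots,F_\nu$ be an $L_2$-orthonormal basis of these functions and let $\Gamma(x,y)=\sum_aF_a(x)F_a(y)$. Define $Pe_k$ as the element of $E$ represented by $\Gamma(\cdot,y)$ for $y\in J_k$, and as $0$ if $\mu_k=0$. Then $P$ is a projection onto $E$. Its norm is at most $2n$, since (5) gives $\|\Gamma(\cdot,y)\|_{L_2}\le2n$. Moreover,
$$\sum_k\mu_k^0\|Pe_k\|_1\le2\iint|\Gamma|. \tag{6}$$

For $s\in J_t$, let $W$ be the matrix with entries $\int_0^sF_aF_b$. Its eigenvalues lie in $[0,1]$, and
$$V(s):=\iint_{x<s<y}\Gamma^2=\operatorname{tr}\big(W(I-W)\big).$$
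By (4) and (5), $\int_s^1F^2\le(2/n)\|F\|_{L_2}^2$ on $E_t^-$. Likewise, $\int_0^sF^2\le(2/n)\|F\|_{L_2}^2$ on $\{f\in E_t^+:f_t=0\}$. By the Courant–Fischer theorem, all but at most $w+1$ eigenvalues of $W$ lie within $2/n$ of $0$ or $1$. Hence $V(s)\le(w+1)/4+2$, and
$$\iint\Gamma^2\,|x-y|=2\int_0^1V(s)\,ds\le\frac{w+9}{2}.$$

The strip $|x-y|\le1/n$ has area at most $2/n$, and $\iint\Gamma^2=\nu$. Outside the strip, the integral of $1/|x-y|$ is at most $2\ln n$. The Cauchy–Schwarz inequality on each of the two regions gives
$$\iint|\Gamma|\le\sqrt2+\sqrt{(w+9)\ln n}.$$

So for every $\mu^0$ some projection of norm at most $2n$ makes the left side of (6) smaller than the claimed bound. The projections of norm at most $2n$ form a convex set, which is compact for columnwise convergence. The left side of (6) is convex and continuous in $P$, and linear in $\mu^0$. The minimax theorem then gives one $P$ that satisfies the bound for every $\mu^0$. Taking point masses bounds $\|P\|$. ∎

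## 4 Conservatism with a single input

Let $m=1$. Put $b_a(z)=(z-a)/(1-\bar az)$, and call a finite product of such factors a Blaschke product. For a Blaschke product $\Phi$, let $\mathcal H(\Phi)=H^2\ominus\Phi H^2$, where $H^2$ is the space of one-sided square summable sequences. We use the following standard facts [9].

- The space $\mathcal H(\Phi)$ consists of the functions $q(z)/\prod_a(1-\bar az)$ with $\deg q<\deg\Phi$, where $a$ runs over the zeros of $\Phi$.
- It is invariant under the backward shift $(Sf)_k=f_{k+1}$.
- There is an orthogonal decomposition $\mathcal H(\Phi\Psi)=\mathcal H(\Phi)\oplus\Phi\mathcal H(\Psi)$.

The elements of $E$ have generating functions $p^T(I-zA_u^{-1})^{-1}g_0$. Since $\dim E=\nu$, it follows that $E_{\mathbb C}=\mathcal H(\Theta)$ with $\Theta=\prod_jb_{z_j}$. All Blaschke products in this section have real coefficients, and we work with the real sequences in these spaces.

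The *group delay* of $\Phi$ is the function on the unit circle
$$\vartheta(z)=\frac{z\Phi'(z)}{\Phi(z)}=\sum_a\frac{1-|a|^2}{|z-a|^2}.$$
It is nonnegative and has mean $\deg\Phi$. Its Fourier coefficient of index $i\ne0$ is $\sum_aa^{|i|}$.

**Lemma 3.** *Let $\Phi$ have degree at most $n$, coefficients $\hat\Phi(i)$, and zeros with time constants at most $\tau$, where $\tau\ge1$. Let $\Pi$ be the orthogonal projection on $\mathcal H(\Phi)$. For $i\ge1$, $k\ge0$ and $f\in\mathcal H(\Phi)$,*
$$|\hat\Phi(i)|\le\frac ni,\qquad \Pi_{kk}\le\min\Big\{\frac n{k+1},\ \sum_a\frac2{\tau(a)}\Big\}, \tag{7}$$
$$\|f\|_1\le6n\sqrt\tau\,\|f\|_2,\qquad \|f_{\ge k}\|_2^2\le\frac{2n}{k+1}\|f\|_1^2. \tag{8}$$

*Proof.* The first bound holds because $|\Phi'|=\vartheta$ on the circle. The functions $z^l\Phi$, $l\geq0$, are an orthonormal basis of $\Phi H^2$, so $\Pi_{kk}=\sum_{i>k}\hat\Phi(i)^2$. This sequence is nonincreasing, has sum $\deg\Phi$, and starts at $1-\prod_a|a|^2$. This proves (7).

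Since $\vartheta\le2n\tau$, Parseval's identity gives $\sum_ii^2\hat\Phi(i)^2\le2n^2\tau$. Hence $\sum_{k\ge t}\Pi_{kk}\le2n^2\tau/t$. As $f_k^2\le\Pi_{kk}\|f\|_2^2$, the choice $t=\lceil8n^2\tau\rceil$ gives $\|S^tf\|_2\le\|f\|_2/2$. Summing over blocks of length $t$ yields $\|f\|_1\le2\sqrt t\,\|f\|_2$, and the first part of (8) follows.

Spijker's lemma [17] states that a rational function $f$ of degree at most $n$ with no poles on the unit circle satisfies $\int_{|z|=1}|f'|\,|dz|\le2\pi n\max_{|z|=1}|f|$. Thus $i|f_i|\le n\|f\|_1$, which gives the second part for $k\geq1$. The case $k=0$ is immediate. ∎

The next lemma is the main estimate. Let $\chi_s$ be the truncation $f\mapsto f_{\ge s}$.

**Lemma 4.** *Let $n$ exceed a suitable absolute constant and let $s\ge1$ be an integer. Let $\Phi$ be a real factor of $\Theta$ whose zeros have time constants at most $n^8s$, and let $\Pi$ be the orthogonal projection on $\mathcal H(\Phi)$. Then $\Pi\chi_s\Pi$ has $O(R\ln^3n)$ eigenvalues in $(n^{-18},\,1-n^{-18})$.*

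*Proof.* Work in $\ell_2(\mathbb Z)$, where the functions $\phi_l=z^l\Phi$, $l\in\mathbb Z$, form an orthonormal basis. Those with $l<0$ span the orthogonal sum of $\mathcal H(\Phi)$ and the sequences supported on negative indices. Define
$$M_{lk}=\langle\chi_s\phi_{-k},\phi_l\rangle,\qquad l\ge0,\ k\ge1.$$
The projection $\chi_s$ annihilates the sequences supported on negative indices. Hence the nonzero singular values of $M$ are the numbers $\sqrt{\sigma(1-\sigma)}$, where $\sigma\in(0,1)$ is an eigenvalue of $\Pi\chi_s\Pi$. In particular $\|M\|_F^2\le n$. Each eigenvalue to be counted gives a singular value larger than $n^{-9}/2$. It therefore suffices to approximate $M$, within $O(n^{-10})$ in Frobenius norm, by a complex matrix of rank $O(R\ln^3n)$.

*Displacement equation.* The operator $X=z\,d/dz$ multiplies the $i$-th coefficient by $i$, so it is symmetric and commutes with $\chi_s$. Also $X\phi_l=(l+\vartheta)\phi_l$. Expanding $\langle\chi_sX\phi_{-k},\phi_l\rangle=\langle\chi_s\phi_{-k},X\phi_l\rangle$ gives
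$$(k+l)M_{lk}=D_{lk}:=\big\langle(\chi_s\vartheta-\vartheta\chi_s)\phi_{-k},\phi_l\big\rangle. \tag{9}$$

*Approximation of $D$.* The commutator in (9) is the operator $\chi_s\vartheta(I-\chi_s)$ minus its transpose. Index the rows of this operator by $s+i$ and its columns by $s-1-j$, with $i,j\ge0$. Its matrix is then
$$\sum_aa\,v(a)v(a)^T,\qquad v(a)=(a^i)_{i\ge0},\qquad\|v(a)\|_2^2\le\tau(a),$$
where $a$ runs over the zeros of $\Phi$. Hence $\|D\|_F\le2n^9s$.

The zeros with $\tau(a)<sn^{-25}$ contribute at most $sn^{-24}$ to this sum, and we discard them. The others lie in $O(\ln n)$ consecutive levels, so they occupy $O(R)$ cells. In a cell of level $j$, take a maximal $2^{-j-3}$-separated set of these zeros. It has $O(1)$ elements. Altogether we obtain $O(R)$ zeros $c$ such that every remaining zero $a$ satisfies $|a-c|\le(1-|c|)/4$ for one of them.

The map $v$ is holomorphic and has norm at most $\sqrt{2\tau(c)}$ on the disc $|a-c|\le(1-|c|)/2$. By Cauchy's estimate, its Taylor polynomial at $c$ with $d$ terms has error at most $2^{1-d}\sqrt{2\tau(c)}$ on the disc of half that radius. Take $d=\lceil33\log_2n\rceil$ and replace each left factor $v(a)$ by this polynomial. The total error is at most $3n^9s\,2^{-d}\le3sn^{-24}$, and each $c$ contributes rank at most $d$. We obtain a matrix $D'$ with
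$$\operatorname{rank}D'=O(R\ln n),\qquad\|D-D'\|_F\le8sn^{-24}. \tag{10}$$

*Division by $k+l$.* Put $s_0=sn^{-12}$. Let $\beta_1,\dots,\beta_q$ list the numbers $2^is_0$, $0\le i\le\lceil31\log_2n\rceil$, each repeated $d$ times, so that $q=O(\ln^2n)$. Define
$$r_j(x)=\prod_{i\le j}\frac{x-\beta_i}{x+\beta_i},\qquad r=r_q.$$
Then $|r_j|\le1$ on $(0,\infty)$, and $|r|\le3^{-d}$ on $[s_0,sn^{19}]$. Telescoping gives
$$h(x,y):=\frac{1-r(x)r(y)}{x+y}=\sum_{j=1}^q\frac{2\beta_j\,r_{j-1}(x)\,r_{j-1}(y)}{(x+\beta_j)(y+\beta_j)}.$$
Thus $h$ has rank at most $q$, and $|h|\le4d/s_0$ for $x,y>0$. With $x_k=k-\frac12$ and $y_l=l+\frac12$, equation (9) yields
$$M_{lk}=h(x_k,y_l)D'_{lk}+h(x_k,y_l)(D-D')_{lk}+r(x_k)r(y_l)M_{lk}.$$
The first matrix on the right has rank $O(R\ln^3n)$. The second has Frobenius norm at most $32dn^{-12}$, by (10). For the third, split the entries according to $\xi=\max\{x_k,y_l\}$.

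- There are at most $4s_0^2$ entries with $\xi<s_0$. For these $l\le s/2$, so (7) gives $|M_{lk}|\le\sum_{i\ge s}|\hat\Phi(i+k)\hat\Phi(i-l)|\le4n^2/s$. They contribute at most $8n^{-10}$.
- The entries with $s_0\le\xi\le sn^{19}$ contribute at most $3^{-d}\sqrt n$.
- By (9), the entries with $\xi>sn^{19}$ contribute at most $\|D\|_F/(sn^{19})\le2n^{-10}$.

The total error is $O(n^{-10})$, as required. ∎

It remains to pass from energies to the $\ell_1$ conditions (4), with no loss depending on the spread of the time constants.

**Theorem 2.** *Let Assumption 1 hold for system (1) with $m=1$, and let $R$ be the resonance number. There is an absolute constant $C$ such that, for every seed,*
$$\frac{\alpha^*_\infty}{\alpha_\infty}\le\Lambda\le C\sqrt R\,\ln^2n .$$

*Proof.* By Lemma 1 and Theorem 1, it suffices to show that $E$ has width $O(R\ln^3n)$. The width is always at most $n$, so we may assume that $n$ is large.

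Fix $t\ge1$, and put $j=\lfloor t/(2n)\rfloor$ and $t'=t-j\ge t/2$. Write $\Theta=\Phi\Psi$, where $\Phi$ collects the zeros with time constant at most $n^7t$. Let $\Pi$ project on $\mathcal H(\Phi)$, and let $H_s$ be the restriction of $\Pi\chi_s\Pi$ to that space. Lemma 4 applies to $s=t$ and to $s=t'$. Denote its bound by $w_0$.

Let $F^-$ be the spectral subspace of $H_{t'}$ for the eigenvalues at most $n^{-18}$. Let $F^+$ be that of $H_t$ for the eigenvalues at least $1-n^{-18}$. Then
$$\deg\Phi-\dim F^-\le\operatorname{tr}H_{t'}+w_0+1,\qquad\dim F^+\ge\operatorname{tr}H_t-w_0-1.$$
By (7), $\operatorname{tr}H_{t'}-\operatorname{tr}H_t=\sum_{t'\le k<t}\Pi_{kk}\le jn/t'\le1$. Define
$$E_t^-=\{f\in\mathcal H(\Phi):S^jf\in F^-\},\qquad E_t^+=F^+\oplus\Phi\mathcal H(\Psi).$$
Since $\dim E_t^-\ge\dim F^-$, the two dimensions add up to at least $\nu-2w_0-3$.

Let $f\in E_t^-$. The definition of $F^-$ and the second part of (8) give
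$$\|f_{\ge t}\|_2\le n^{-9}\|f_{\ge j}\|_2\le2n^{-8}t^{-1/2}\|f\|_1.$$
The first part of (8), applied to $S^tf$ with $\tau=n^7t$, then gives $\|f_{\ge t}\|_1\le12n^{-7/2}\|f\|_1$.

Now let $g\in\mathcal H(\Psi)$. Multiplication by $\Phi$ is a causal isometry, and the zeros of $\Psi$ have time constants above $n^7t$. Hence, by (7),
$$\|(\Phi g)_{<t}\|_2^2\le\|g_{<t}\|_2^2\le2n^{-6}\|\Phi g\|_2^2.$$
Together with the definition of $F^+$, this shows that every $f\in E_t^+$ satisfies $\|f_{<t}\|_2\le2n^{-3}\|f\|_2$, and so $\|f_{<t}\|_2\le4n^{-3}\|f_{\ge t}\|_2$. The second part of (8), applied in $\mathcal H(\Theta)$, gives
$$\|f_{<t}\|_1\le\sqrt t\,\|f_{<t}\|_2\le6n^{-5/2}\|f\|_1.$$
For large $n$ both conditions in (4) hold, and the width is at most $2w_0+3$. ∎

**Corollary 1.** *Let Assumption 1 hold with $m=1$.*

*(i) If every unstable pole has modulus at least $1+\delta$, with $0<\delta\le1$, then $\Lambda\le C\delta^{-1/2}\ln^2n$.*

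*(ii) If the unstable poles have the form $e^{hs}$ with $h>0$, $|\operatorname{Im}s|\le q\operatorname{Re}s$ and $q\ge1$, then $\Lambda\le C\sqrt q\,\ln^{5/2}n$, whatever the sampling period $h$.*

*(iii) If the unstable poles are real, of either sign, then $\Lambda\le C\ln^{5/2}n$.*

*Proof.* In case (i) only levels with $2^j\le2/\delta$ are occupied, so $R\le4/\delta$. In case (ii), a point $z=e^{-hs}$ of level $j\ge1$ has $h\operatorname{Re}s=-\ln|z|\le2^{1-j}$. Its argument is therefore within $q2^{1-j}$ of zero, and at most $q+2$ cells per level are occupied. In case (iii) at most two cells per level are occupied. ∎

## 5 Conservatism with random poles

For poles spread over a planar region, Theorem 2 can be sharp up to logarithms although $R$ is far smaller than $n$.

**Theorem 3.** *Fix $\varrho>1$ and let $n$ be even. Draw $n/2$ independent points uniformly from the disc of radius $\varrho$ centered at the origin. Let (1) be any controllable single-input system whose poles are these points and their conjugates. Then, with probability tending to one as $n\to\infty$,*
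$$n^{1/4}\ln^{-2}n\ \le\ \sup_\Omega\frac{\alpha_\infty^*}{\alpha_\infty}\ \le\ C_\varrho\,n^{1/4}\ln^2n .$$

*Proof.* Constants in this proof may depend on $\varrho$. Put $\delta=(n\ln n)^{-1/2}$. For the reciprocal $z$ of an unstable pole, $1-|z|$ has a bounded density that is bounded away from zero near $0$. By Chebyshev's inequality, the following properties hold with probability tending to one.

- There are $O(\sqrt n)$ zeros of $\Theta$ with $\tau>\sqrt n$, and $O(n\delta)$ with $\tau\ge1/\delta$.
- The number $\ell$ of conjugate pairs with $1/\delta\le\tau<2/\delta$ is at least a constant times $n\delta$.
- The time constants smaller than $1/\delta$ have sum $O(n\ln n)=O(\delta^{-2})$.

These properties concern only the moduli, which we now fix. The arguments remain independent and uniform. Fewer than $2\sqrt n$ cells have $2^j\le\sqrt n$, so $R=O(\sqrt n)$, and Theorem 2 gives the upper bound.

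*Construction of a matrix for Lemma 2(ii).* Generate the $j$-th of the $\ell$ pairs as follows. Draw two independent *candidates* $a_j^+,a_j^-$ uniformly on the circle of the prescribed radius. Then draw a fair sign $\varepsilon_j$, and select $a_j^{\varepsilon_j}$ and its conjugate.

Let $\Phi$ be the factor of $\Theta$ with time constants smaller than $1/\delta$. Let $\Psi$ be the Blaschke product whose zeros are all the candidates, their conjugates, and the zeros of $\Theta$ with $\tau\ge2/\delta$. For each candidate $a$, define the unit vectors of $H^2$
$$k^a=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad f^a=\Phi k^a,\qquad h^a=\omega_a\,\Phi\,\frac{\Psi}{b_a}\,k^a .$$
Here $|\omega_a|=1$ is chosen so that $\langle h^a,f^a\rangle=|(\Psi/b_a)(a)|=:\gamma_a$. These vectors do not depend on the signs.

If $a$ is selected, then $f^a\in\mathcal H(\Theta)$. If it is not, then $\Theta$ divides $\Phi\Psi/b_a$, so $h^a\perp\mathcal H(\Theta)$. Consequently, with $^*$ denoting the conjugate transpose,
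$$Y=\sum_{j=1}^\ell\varepsilon_j\Big(f^{a_j^+}(h^{a_j^+})^*-f^{a_j^-}(h^{a_j^-})^*\Big)$$
maps $\mathcal H(\Theta)$ into itself. Its trace there is the sum of $\gamma_a$ over the selected candidates.

*The trace.* For every other zero $c$ of $\Psi$, including $c=\bar a$, the argument of $\bar ca$ is uniform. Hence
$$\mathbb E\big(1-|b_c(a)|^2\big)=\frac{(1-|a|^2)(1-|c|^2)}{1-|a|^2|c|^2}\le2\delta.$$
Since $1-\gamma_a\le1-\gamma_a^2\le\sum_c(1-|b_c(a)|^2)$, we get $\mathbb E(1-\gamma_a)=O(n\delta^2)=O(1/\ln n)$. By Markov's inequality, the trace is at least $\ell/2$ with probability tending to one.

*The norm.* Every coefficient of $h^a$ is bounded by the mean of $|k^a|$ on the circle, and so by $\kappa:=C\sqrt\delta\ln n$. Put
$$F_i^2=\sum_a|f_i^a|^2,\qquad\sigma_{ik}^2=\sum_a|f_i^a|^2|h_k^a|^2.$$
Then $\sigma_{ik}\le\kappa F_i$ and $\sum_k\sigma_{ik}^2=F_i^2$. Khintchine's inequality with exponent $2p$, where $p=\lceil\ln n\rceil$, gives
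$$\mathbb E_\varepsilon\sup_k|Y_{ik}|\le C\sqrt p\,\Big(\sum_k\sigma_{ik}^{2p}\Big)^{1/(2p)}\le C\sqrt p\,\kappa^{1-1/p}F_i=O\big(\sqrt\delta\,\ln^{3/2}n\big)F_i. \tag{11}$$

To sum over $i$, let $d=\deg\Phi$ and let $\vartheta$ be the group delay of $\Phi$. Parseval's identity gives
$$\sum_i(i-d)^2|f_i^a|^2=\big\|(\vartheta-d)k^a+z(k^a)'\big\|_2^2.$$
A direct computation gives $\|z(k^a)'\|_2^2\le2\tau(a)^2\le8\delta^{-2}$. At each point of the circle, $\vartheta-d$ is a sum of independent centered terms, one for each conjugate pair $c,\bar c$ of zeros of $\Phi$. Each term has variance at most $8\tau(c)$. So $\vartheta-d$ has variance $O(\delta^{-2})$, and it is independent of $a$. Therefore
$$\mathbb E\sum_i\big(1+\delta^2(i-d)^2\big)F_i^2=O(\ell).$$
Since $\sum_i(1+\delta^2(i-d)^2)^{-1}=O(1/\delta)$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_iF_i=O(\sqrt{\ell/\delta})$. With (11), this yields $\mathbb E\|Y\|_*=O(\sqrt\ell\,\ln^{3/2}n)$.

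Thus $\|Y\|_*\le\sqrt\ell\,\ln^{13/8}n$ with probability tending to one, and Lemma 2(ii) gives $\Lambda\ge\frac12\sqrt\ell\,\ln^{-13/8}n$. As $\sqrt\ell$ is at least a constant times $n^{1/4}\ln^{-1/4}n$, the lower bound follows from Lemma 1. ∎

## 6 Examples

The two examples show the limits of Theorem 2. By Lemma 1, each lower bound on $\Lambda$ is approached by $\alpha^*_\infty/\alpha_\infty$ for suitable seeds.

### 6.1 Example 1

Here the square roots in Theorem 2 and Corollary 1 are shown to be necessary. Let $L\equiv1\pmod4$ be a prime, $\omega=e^{2\pi\mathrm i/L}$ and $r=2^{-1/L}$. Take a controllable single-input system of order $n=(L-1)/2$ whose reciprocal poles are $r\omega^s$, where $s$ runs over the nonzero quadratic residues modulo $L$. This set is closed under conjugation.

With $\psi$ the Legendre symbol modulo $L$, put $Y_{ik}=r^{i-k}\psi(i-k)$ for $k<L$, and $Y_{ik}=0$ otherwise. By the quadratic Gauss sum, $Y$ multiplies each sequence $(r^k\omega^{sk})_{k\geq0}$ by $\sqrt L$. These sequences span $E_{\mathbb C}$. Also $\|Y\|_*\le2/(1-r)\le4L$, so Lemma 2(ii) gives
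$$\Lambda\ge\frac{n\sqrt L}{4L}\ge\frac{\sqrt L}{10}.$$
Here $R\le L$. Corollary 1 applies with $\delta=(\ln2)/L$ in case (i), and with $q=\pi L/\ln2$ in case (ii). The exponents of $R$, $\delta$ and $q$ therefore cannot be improved.

### 6.2 Example 2

Here two inputs and one repeated real pole, so that $R=1$, give a loss of almost $\sqrt n$. Let $n=2L$ and $\eta=2\sqrt{(\ln n)/L}$, and let $J$ be the lower shift matrix. Choose $c\in\mathbb R^n$ with its first $L$ entries equal to $\pm L^{-1/2}$ and the others zero, such that $|\sum_kc_kc_{k+j}|\le\eta$ for all $j\ge1$. Random signs have this property with positive probability, by Hoeffding's inequality, because the products are independent for fixed $j$.

Take $A=(\epsilon I+J)^{-1}$ and $B=-A\,[\,e_1\ \ c\,]$ with $\epsilon>0$ small. As $\epsilon\to0$, the sequence $(g_k)$ converges in $\ell_1$. Its limit consists of the columns of $I$ and of $H=[\,c\ \ Jc\ \cdots\ J^{n-1}c\,]$, followed by zeros. So $Z$ tends to $Z_0=\mathcal B^n+H\mathcal B^n$.

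For $j>L$, the $j$-th row of $H$ contains all the nonzero entries of $c$. The decomposition
$$e_j=(e_j-HH^Te_j)+H(H^Te_j)$$
then shows that $\|e_j\|_{Z_0}\le\eta$. Let $T$ be the projection on the last $L$ coordinates. Every column of $TH$ lies in $\eta\mathcal B^n$. Hence the limit of $\sum_k\|Tg_k\|_Z$ is at most $3L\eta$, while $\operatorname{tr}T=L$. For small $\epsilon$, Lemma 2(i) gives
$$\Lambda\ge\frac1{4\eta}\ge\frac1{12}\sqrt{\frac n{\ln n}} .$$

## 7 Conclusions

For a stabilizable system with one bounded input and no state constraints, the long-horizon loss of the N-step LP is at most the square root of the resonance number, up to a factor $O(\ln^2n)$. For uniformly random poles, the loss for the worst seed is $n^{1/4}$ up to logarithms. These results are asymptotic: the constants are large, and the powers of the logarithm are not claimed to be optimal. They give no bound for a prescribed short horizon or in the presence of state constraints.

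## A Appendix

*Proof of Lemma 1.* Let $\bar\alpha^*=\max\{\alpha:\alpha\pi\Omega\subseteq Z\}$, which is positive and finite. Let $\bar\alpha$ be the supremum of the $\alpha$ for which there are matrices $L_k\in\mathbb R^{m\times n}$ with
$$\sum_kG_kL_k=\pi,\qquad L_kx\in U\quad\text{for all }x\in\alpha\Omega,\ k\ge0. \tag{12}$$

Suppose that (2) holds. Repeating it gives, from every $x\in\alpha\Omega$, admissible inputs with a bounded trajectory $(x_j)$. Letting $j\to\infty$ in $\pi x=A_u^{-j}\pi x_j+\sum_{k<j}G_ku_k$ gives $\pi x=\sum_kG_ku_k$. If the first $N$ inputs are linear in $x$, so are the repeated ones. Hence $\alpha_N^*\le\bar\alpha^*$ and $\alpha_N\le\bar\alpha$.

For the converse, let $\mathcal N$ be the spectral subspace of the eigenvalues of modulus at least one. The part $(\bar A,\bar B)$ of the system on $\mathcal N$ is controllable, and $\bar A$ is invertible. Put $\bar G_k=-\bar A^{-k-1}\bar B$. A finitely supported input $v$ makes the trajectory from $x$ tend to zero exactly when the component of $x$ in $\mathcal N$ equals $\sum_k\bar G_kv_k$. The infimum $\gamma(x)$ of $\|v\|_\infty$ over such inputs is therefore a finite seminorm.

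Suppose that $p^Tx\le\gamma(x)$ for all $x$. Then $p$ annihilates the stable subspace and $\sum_k\|\bar G_k^Tp\|_1\le1$. By controllability, $p^T\bar A^{-k}\to0$ on $\mathcal N$. So $p$ also annihilates the spectral subspace of the eigenvalues of modulus one. Since $\gamma$ is the supremum of such functionals, $\gamma(x)=\gamma(\pi x)$.

Now let (12) hold and let $0<\alpha'<\alpha$. Put $\Delta=I-\sum_{k<N_0}\bar G_kL_k$. Then $\pi\Delta\to0$ as $N_0\to\infty$, so $\gamma(\Delta e_i)\to0$ for each $i$. Choose finitely supported inputs of small norm that drive each $\Delta e_i$ asymptotically to zero, and extend this choice linearly. Add the result to the inputs $L_kx$, $k<N_0$.

For large $N_0$ this linear policy is admissible on $\alpha'\Omega$, and all its trajectories tend to zero. Its N-step transition matrix therefore maps $\alpha'\Omega$ into itself for all large $N$. Hence $\alpha_N\to\bar\alpha$. The same truncation and correction, applied separately at each vertex of the seed and combined by convexity, gives $\alpha_N^*\to\bar\alpha^*$.

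Finally, composing the gains in (3) with $\pi$ shows that $\bar\alpha\ge\bar\alpha^*/\Lambda$. Conversely, take a polytope $Z'$ with $(1-\epsilon)Z\subseteq Z'\subseteq Z$, and let $\Omega$ be the product of $Z'$ with a box in $\ker\pi$. Then $\bar\alpha^*\ge1$. Restricting (12) to the unstable subspace gives a projection of norm at most $1/((1-\epsilon)\alpha)$, so $\bar\alpha\le1/((1-\epsilon)\Lambda)$. Letting $\epsilon\to0$ completes the proof. ∎
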